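\documentclass{article}
\usepackage[T1]{fontenc}
\usepackage[utf8]{inputenc}
\usepackage[a4paper,left=1in,right=1in,top=1.25in,bottom=1.25in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newcommand{\C}{\mathbb{C}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\vb}[1]{\mathbf{#1}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\g}{\mathfrak{g}}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\val}{val}
\let\epsilon=\varepsilon

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{result}[theorem]{Result}
\newtheorem{definition}[theorem]{Definition}

\newenvironment{remarks}{
  \par\vspace{1ex}
  \noindent\textbf{Remarks.}\begin{itemize}\setlength\itemsep{0pt}}
  {\end{itemize}\par\vspace{1ex}}

\title{Unattainable spectra of deterministic matrices\\ multiplied by a shifted Ginibre ensemble}
\author{Claude}
\date{Autonomous unpublished manuscript}

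\begin{document}
\maketitle

\begin{abstract}
In this paper, we ask which probability measures occur as the limiting eigenvalue distribution of $\vb A(\vb 1+\sigma\vb G)$, where $\vb G$ is a complex Ginibre matrix and $\vb A$ is a deterministic matrix whose norm stays bounded as $N\to\infty$. Free probability suggests the Brown measures of $a(1+\sigma c)$, with $c$ circular and $a$ any bounded operator free from $c$. We prove that, for every $\sigma>0$, one of these measures is not such a limit. For rational $\sigma$, we also prove that no algorithmically generated list of polynomial moment inequalities characterizes the limits. Both statements hold for $\vb A+\vb G$ as well. When $\vb A$ is required to be a contraction, the obstruction is already visible in the family of spectral boundaries obtained by varying $\sigma$. The proofs encode quantum correlations in the spectrum and then use the theorem $\mathrm{MIP}^*=\mathrm{RE}$.
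\end{abstract}

\section{Introduction}

The transforms of free probability can be used in two directions. They compute the spectrum of a noisy matrix, and they tell us which spectra a given noise is able to produce. For example, let $\vb A$ be positive and let $\vb W$ be a square Wishart matrix. The free cumulants of the limiting spectrum of $\vb A\vb W$ are the limiting moments of $\vb A$ \cite{NS}. A compactly supported measure on $[0,\infty)$ therefore occurs exactly when its free cumulants satisfy the Hankel inequalities of the Stieltjes moment problem. This criterion is an explicit list of polynomial inequalities, and it is the same whether $\vb A$ is a large matrix or an abstract operator.

For non-Hermitian matrices, most work has gone in the first direction. The limiting object is the Brown measure \cite{Brown}, which can be computed by hermitization \cite{BL,BSS}. Convergence to it is known for deformed Ginibre and i.i.d.\ matrices \cite{Sniady,TV}, and was recently proved for arbitrary polynomials in GUE matrices \cite{CKMYZ}. Bousseyroux and Potters describe a rotationally invariant matrix $\vb B$ by two transforms $\mathcal R_1$ and $\mathcal R_2$ \cite{BP1}. With the replica method, they obtain from these the spectral boundary of $\vb A+\vb B$ \cite{BP2}, and the density and boundary of $\vb A\vb B$ \cite{BP3}.

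The present paper concerns the second direction: which spectra can $\vb A\vb B$ have? The equations of \cite{BP3} involve $\vb A$ only through traces, so they make sense for any operator $a$ in a von Neumann algebra with a trace. One would like to know whether every spectrum obtained in this way comes from matrices, and how to recognize those that do.

The bi-invariant case is simple. The spectrum then depends only on the singular value distribution of $a$ \cite{HL}, and diagonal matrices can reproduce any such distribution. Another inverse problem with radial symmetry was solved by Han and Song \cite{HS}, who characterize by a monotonicity condition the limiting laws of a class of matrices with a variance profile.

We consider the first ensemble of \cite{BP3} beyond the bi-invariant ones that one would try, the shifted Ginibre matrix $\vb B=\vb 1+\sigma\vb G$. Both features of the Hermitian criterion fail for it. Some Brown measures $a(1+\sigma c)$ are not attained by any norm-bounded sequence of matrices, and no algorithm can list moment inequalities that characterize the attained ones.

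The source of the obstruction is the negative solution of the Connes embedding problem by Ji, Natarajan, Vidick, Wright and Yuen \cite{MIP}. Their theorem provides projections whose correlations $\tau(p_ip_j)$ cannot be approximated by matrices; see \cite{DJ,KPS} for formulations of the problem in terms of such second moments. This does not by itself say anything about eigenvalues, since a spectral distribution forgets most moments. For instance, the spectra of Hermitian operators $a$, $b$ and $a+b$ satisfy Horn's inequalities in every finite factor, embeddable or not \cite{BCDLT}. The closest earlier result we know is that of Collins and Dykema \cite{CD}, who express the embedding problem through spectral distributions of sums with arbitrary matrix coefficients.

What we add is a rigidity theorem, Result~\ref{rigidity}. We place the projections inside an almost Hermitian operator. We then show that the eigenvalue density of one fixed scalar model forces every other operator with that density to contain nearly the same correlations. A second and shorter construction treats spectral boundaries. All statements labelled Result are theorems, and the longer proofs are in the appendices.

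\section{Main result}

We first fix the notation and recall the solution of the direct problem. An \emph{operator} is an element of a von Neumann algebra with a faithful normal tracial state $\tau$; in particular it is bounded. For matrices, $\tau$ is the normalized trace. As in \cite{BP3}, we write $|x|^2=xx^*$. The Brown measure $\rho_x$ is the compactly supported probability measure such that
\begin{equation}
 \tau\log|z-x|^2=\int\log|z-w|^2\,d\rho_x(w),\qquad z\in\C.
\end{equation}
The matrix $\vb G$ has i.i.d.\ centered complex Gaussian entries of variance $1/N$. Its limit $c$ is a circular element, always taken $*$-free from the other operators. An algebra is \emph{embeddable} if each finite family of its elements is a limit in $*$-moments of norm-bounded families of matrices.

\begin{definition}
A probability measure $\rho$ on $\C$ is \emph{attainable for the product} with parameter $\sigma>0$ if there are deterministic matrices $\vb A_N$, with sizes tending to infinity and $\sup_N\|\vb A_N\|<\infty$, such that the mean eigenvalue distribution of $\vb A_N(\vb 1+\sigma\vb G)$ converges weakly to $\rho$. Attainability \emph{for the sum} is defined in the same way with $\vb A_N+\vb G$.
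\end{definition}

The following lemma is known for the sum \cite{BL,Sniady,Zhong}. We deduce the product case in Appendix~\ref{app:direct}.

\begin{lemma}\label{direct}
For every operator $a$,
\begin{align}
 \tau\log|z-a(1+\sigma c)|^2&=\sup_{s>0}\left\{\tau\log\left(|z-a|^2+s\sigma^2aa^*\right)-s\right\},\qquad z\neq0,\label{potprod}\\
 \tau\log|z-a-c|^2&=\sup_{s>0}\left\{\tau\log\left(|z-a|^2+s\right)-s\right\},\qquad z\in\C.\label{potsum}
\end{align}
The attainable measures are exactly the measures $\rho_{a(1+\sigma c)}$, respectively $\rho_{a+c}$, with $a$ in an embeddable algebra.
\end{lemma}

The stationarity condition in \eqref{potprod} is the self-consistent equation of \cite{BP3} for $\mathcal R_1(G,E)=\sigma^2G$ and $\mathcal R_2=1$, with $s=-\sigma^2G^2$. Our first main result says that these equations describe more spectra than matrices can produce.

\begin{result}\label{main}
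For every $\sigma>0$, there is an operator $a$ such that $\rho_{a(1+\sigma c)}$ is not attainable for the product with parameter $\sigma$. There is also an operator $a$ such that $\rho_{a+c}$ is not attainable for the sum.
\end{result}

\begin{remarks}
\item The statement concerns one measure and one value of $\sigma$. The competing matrices need not resemble $a$, and their norm bound is arbitrary.
\item Convergence in probability of the eigenvalue distribution implies convergence of its mean, so it is excluded too.
\item For the sum, $\|a\|$ can be taken arbitrarily small. For the product, our example has an atom at the origin.
\item For the sum, the universality theorem of Tao and Vu \cite{TV} allows one to replace $\sqrt N\,\vb G$ by a matrix of i.i.d.\ copies of any fixed centered variable of variance one. We make no claim for other rotationally invariant ensembles.
\end{remarks}

One could still hope to recognize the attainable measures by some test. By a \emph{moment inequality} we mean an inequality $F(\rho)\ge0$, where $F$ is a polynomial with rational coefficients in finitely many of the numbers $\int(\Re z)^j(\Im z)^l\,d\rho(z)$.

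\begin{result}\label{nolist}
Fix a rational $\sigma>0$. No algorithm produces a list, finite or infinite, of moment inequalities such that a compactly supported probability measure is attainable for the product with parameter $\sigma$ if and only if it satisfies them all. The same holds for the sum.
\end{result}

\begin{remarks}
\item The proof gives slightly more. Any algorithmically generated list of necessary conditions is satisfied by some unattainable measure of the form $\rho_{a(1+\sigma c)}$, respectively $\rho_{a+c}$.
\item In the Hermitian theory, one removes the noise by dividing $S$-transforms or subtracting $R$-transforms, and then checks that Hankel minors are nonnegative. This produces a list of exactly the kind excluded here.
\end{remarks}

\section{Applications}

\subsection{Non-Hermitian transforms without a matrix model}

The transforms $\mathcal R_1$ and $\mathcal R_2$ of \cite{BP1} play the role of an $R$-transform for the hermitized resolvent, whose diagonal entry is
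\begin{equation}
 \g_{1,a}(\omega,z)=\tau\left[\omega\left(\omega^2-|z-a|^2\right)^{-1}\right].
\end{equation}
The Stieltjes transform of a Hermitian operator is always a limit of Stieltjes transforms of matrices. Its non-Hermitian counterpart need not be.

\begin{result}
There is an operator $a$ such that no sequence of matrices $\vb A_N$, bounded or not, satisfies
$\g_{1,\vb A_N}(\ii\eta,z)\to\g_{1,a}(\ii\eta,z)$ for all $\eta>0$ and $z\in\C$.
\end{result}

\begin{proof}
Take the operator given by Result~\ref{main} for the sum. The stated convergence would imply that the singular value distribution of $z-\vb A_N$ converges to that of $z-a$ for every $z$. Taking $z=0$, we see that a perturbation of rank $o(N)$ brings $\|\vb A_N\|$ down to at most $\|a\|+1$. It changes none of these limits. A subsequence then converges in $*$-moments to an operator $b$ in an embeddable algebra. By \eqref{potsum}, $\rho_{b+c}=\rho_{a+c}$, which is a contradiction.
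\end{proof}

\subsection{Spectral boundaries}\label{sec:boundaries}

For a contraction $a\ne0$ and $|z|>1$, consider the function used in \cite{BP3},
\begin{equation}\label{deff}
 f_a(z)=\tau\left(aa^*|z-a|^{-2}\right)=\sum_{j,l\ge1}\frac{\tau(a^ja^{*l})}{z^j\,\overline z^{\,l}}.
\end{equation}
By concavity in $s$, the right side of \eqref{potprod} equals the harmonic function $\tau\log|z-a|^2$ when $\sigma^2f_a(z)\le1$, and is strictly larger otherwise. Near infinity, $f_a$ decreases strictly along rays. For large $\sigma$, the outer boundary of the support of $\rho_{a(1+\sigma c)}$ is therefore the outer level curve $f_a=\sigma^{-2}$. This is the boundary of type~1 of \cite{BP3}. Since $f_a$ is real analytic, knowing these curves for all large $\sigma$ amounts to knowing $f_a$.

\begin{result}\label{boundaries}
\leavevmode
\begin{itemize}
\item[(i)] There are a contraction $a$, a finite set $\Omega\subset\{|z|>1\}$ and $\gamma>0$ such that
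\begin{equation}
 \max_{z\in\Omega}|f_{\vb A}(z)-f_a(z)|\ge\gamma
\end{equation}
for every matrix $\vb A$, of any size, with $\|\vb A\|\le1$. In particular, no limit in $*$-moments of matrix contractions has the same outer boundary as $a$ for all large $\sigma$.
\item[(ii)] No algorithm decides, given a Hermitian matrix $(k_{jl})_{1\le j,l\le d}$ over $\mathbb Q(\ii)$ and $k_0\in\mathbb Q$, whether
\begin{equation}\label{hereditary}
 \sum_{j,l=1}^dk_{jl}\,\tau\left(\vb A^j\vb A^{*l}\right)\le k_0
\end{equation}
holds for all matrix contractions $\vb A$ of all sizes.
\end{itemize}
\end{result}

\begin{remarks}
\item In contrast with Result~\ref{main}, the norm bound is now prescribed and $\sigma$ varies. In exchange, no information about the density is used.
\item The proof, in Appendix~\ref{app:boundaries}, uses only the eigenvalues of $a$ and its matrix of eigenvector overlaps in the sense of Chalker and Mehlig \cite{CM}.
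\end{remarks}

\section{Examples}

\subsection{Cases without obstruction}

A normal operator generates a commutative algebra, which is embeddable. The measures $\rho_{a(1+\sigma c)}$ and $\rho_{a+c}$ are therefore attainable whenever $a$ is normal, and in particular whenever it is Hermitian. The next example shows that an arbitrarily small perturbation of a Hermitian operator can destroy this property.

\subsection{An almost Hermitian operator}\label{sec:example}

We borrow some vocabulary from synchronous games \cite{KPS}.

\begin{definition}
Let $n\ge2$ and $k\ge1$. For $i\in\{1,\dots,n\}\times\{1,\dots,k\}$, let $q(i)$ be the first coordinate of $i$. A \emph{strategy} is a family of projections $p_i$ in a tracial algebra $\mathcal N$ such that $\sum_{q(i)=q}p_i=1$ for each $q$. Its \emph{correlations} are the numbers $\tau(p_ip_j)$. It is \emph{exotic} if no strategy in an embeddable algebra has the same correlations.
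\end{definition}

Exotic strategies exist by \cite{MIP}; see Appendix~\ref{app:reminder}. Given any strategy, we work in $M_n(\C)\otimes\mathcal N$. Let $E_{qq'}$ be the matrix units, fix distinct rational numbers $t_i\in[-\frac12,\frac12]$, and set
\begin{equation}
 e_i=E_{q(i)q(i)}\otimes p_i,\qquad H=\sum_it_ie_i,\qquad S=\sum_{q\ne q'}E_{qq'}\otimes1 .
\end{equation}
The $e_i$ are orthogonal projections with sum $1$, and $(S+1)/n$ is a projection. Moreover
\begin{equation}\label{encoding}
 m_i:=\tau(e_i)=\frac{\tau(p_i)}n,\qquad
 \tau(e_iSe_jS)=\begin{cases}0,&q(i)=q(j),\\ \tau(p_ip_j)/n,&q(i)\ne q(j).\end{cases}
\end{equation}
Let $u_0\in[\frac34,1]$ be the solution of $\tau[(u_0+H^2)^{-1}]=1$. Our operator is
\begin{equation}\label{defy}
 y_\epsilon=H+\ii\epsilon K,\qquad K=(u_0+H^2)^{1/2}\,S\,(u_0+H^2)^{1/2}.
\end{equation}
To treat the product, we must compare it with a class slightly larger than that of the sum. For an operator $y$ and a positive operator $T$ in the same algebra, put
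\begin{equation}\label{defPhi}
 \Phi_{y,T}(z)=\sup_{s>0}\left\{\tau\log\left(|z-y|^2+s(1+T)\right)-s\right\}.
\end{equation}

\begin{result}\label{rigidity}
Suppose that the strategy is exotic. Then, for all sufficiently small $\epsilon>0$, the function $\Phi_{y_\epsilon,0}$ is not the pointwise limit on $\C$ of any sequence of functions $\Phi_{y,T}$ with $(y,T)$ in embeddable algebras.
\end{result}

\begin{remarks}
\item No bound on $\|y\|$ or $\|T\|$ is assumed along the sequence.
\item The idea is as follows. For Hermitian $y$, the function $\Phi_{y,0}(z)-|z|^2$ is constant along vertical segments in the bulk, a fact which underlies the density formula of Ho and Zhong \cite{HZ}. This behavior is extremal, so the vertical derivatives control the anti-Hermitian part of any competitor. The second derivative reveals the numbers \eqref{encoding}. The first four derivatives together reveal that $(S+1)/n$ is a projection.
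\item The operators of Result~\ref{main} are $y_\epsilon$ for the sum and
\begin{equation}\label{defa}
 a_{\epsilon,\delta}=\left(1+\sigma\sqrt\delta\,y_\epsilon\right)\oplus0
\end{equation}
for the product. The two summands have trace weights $\delta$ and $1-\delta$, and $\delta$ is small depending on $\epsilon$ and $\sigma$.
\item The only non-explicit ingredient is the exotic strategy, together with the resulting thresholds for $\epsilon$ and $\delta$.
\end{remarks}

\begin{thebibliography}{99}

\bibitem{BSS} S.~T. Belinschi, P.~\'Sniady and R.~Speicher. Eigenvalues of non-Hermitian random matrices and Brown measure of non-normal operators: Hermitian reduction and linearization method. \emph{Linear Algebra Appl.} 537, 2018.

\bibitem{BCDLT} H.~Bercovici, B.~Collins, K.~Dykema, W.~S. Li and D.~Timotin. Intersections of Schubert varieties and eigenvalue inequalities in an arbitrary finite factor. \emph{J. Funct. Anal.} 258, 2010.

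\bibitem{BL} P.~Biane and F.~Lehner. Computation of some examples of Brown's spectral measure in free probability. \emph{Colloq. Math.} 90, 2001.

\bibitem{BP1} P.~Bousseyroux and M.~Potters. R-transforms for non-Hermitian matrices: a spherical integral approach. arXiv:2601.09360.

\bibitem{BP2} P.~Bousseyroux and M.~Potters. Spectral boundaries of deterministic matrices deformed by rotationally invariant random non-Hermitian ensembles. arXiv:2602.16878.

\bibitem{BP3} P.~Bousseyroux and M.~Potters. Spectral properties of deterministic matrices multiplied by rotationally invariant random non-Hermitian ensembles. arXiv:2609.03618.

\bibitem{BCV} L.~Bowen, M.~Chapman and T.~Vidick. The Aldous--Lyons conjecture II: undecidability. arXiv:2501.00173.

\bibitem{Brown} L.~G. Brown. Lidskii's theorem in the type II case. In \emph{Geometric Methods in Operator Algebras (Kyoto, 1983)}. Longman, 1986.

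\bibitem{CM} J.~T. Chalker and B.~Mehlig. Eigenvector statistics in non-Hermitian random matrix ensembles. \emph{Phys. Rev. Lett.} 81, 1998.

\bibitem{CD} B.~Collins and K.~Dykema. A linearization of Connes' embedding problem. \emph{New York J. Math.} 14, 2008.

\bibitem{CKMYZ} B.~Collins, Y.~Kitagawa, A.~Miyagawa, W.~Yuan and P.~Zhong. Brown measures and spectral convergence for arbitrary GUE polynomials. arXiv:2611.12785.

\bibitem{DJ} K.~Dykema and K.~Juschenko. Matrices of unitary moments. \emph{Math. Scand.} 109, 2011.

\bibitem{FNT} T.~Fritz, T.~Netzer and A.~Thom. Can you compute the operator norm? \emph{Proc. Amer. Math. Soc.} 142, 2014.

\bibitem{Garding} L.~G\aa rding. An inequality for hyperbolic polynomials. \emph{J. Math. Mech.} 8, 1959.

\bibitem{GH} I.~Goldbring and B.~Hart. Computability and the Connes embedding problem. \emph{Bull. Symb. Log.} 22, 2016.

\bibitem{HL} U.~Haagerup and F.~Larsen. Brown's spectral distribution measure for $R$-diagonal elements in finite von Neumann algebras. \emph{J. Funct. Anal.} 176, 2000.

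\bibitem{HS} Y.~Han and Z.~Song. A new second-moment method for spectral measures of inhomogeneous non-Hermitian random matrices. arXiv:2611.25547.

\bibitem{HZ} C.-W. Ho and P.~Zhong. Brown measures of free circular and multiplicative Brownian motions with self-adjoint and unitary initial conditions. \emph{J. Eur. Math. Soc.} 25, 2023.

\bibitem{MIP} Z.~Ji, A.~Natarajan, T.~Vidick, J.~Wright and H.~Yuen. $\mathrm{MIP}^*=\mathrm{RE}$. \emph{Commun. ACM} 64, 2021. Full version: arXiv:2001.04383.

\bibitem{KPS} S.-J. Kim, V.~Paulsen and C.~Schafhauser. A synchronous game for binary constraint systems. \emph{J. Math. Phys.} 59, 2018.

\bibitem{NS} A.~Nica and R.~Speicher. \emph{Lectures on the Combinatorics of Free Probability}. Cambridge University Press, 2006.

\bibitem{Sniady} P.~\'Sniady. Random regularization of Brown spectral measure. \emph{J. Funct. Anal.} 193, 2002.

\bibitem{TV} T.~Tao and V.~Vu, with an appendix by M.~Krishnapur. Random matrices: universality of ESDs and the circular law. \emph{Ann. Probab.} 38, 2010.

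\bibitem{Zhong} P.~Zhong. Brown measure of the sum of an elliptic operator and a free random variable in a finite von Neumann algebra. arXiv:2108.09844.

\end{thebibliography}

\appendix

\section{APPENDICES}

\subsection{Reminder on embeddability and $\mathrm{MIP}^*=\mathrm{RE}$}\label{app:reminder}

We use the following standard facts. Finite-dimensional algebras are embeddable. So is any corner $P\mathcal MP$ of an embeddable algebra $\mathcal M$, with its normalized trace. A bounded limit in $*$-moments of families from embeddable algebras generates an embeddable algebra. The correlations of a strategy in an embeddable algebra are limits of correlations of matrix strategies \cite{KPS}.

We use the theorem of \cite{MIP} in its synchronous form, for which see also \cite{BCV}.

\begin{theorem}[Ji, Natarajan, Vidick, Wright, Yuen]\label{mip}
An algorithm assigns to each Turing machine $M$ integers $n,k$ and a linear function $\val_M$ of the correlations, with rational coefficients, with the following property. If $M$ halts, some matrix strategy has $\val_M=1$. If $M$ does not halt, every matrix strategy has $\val_M\le\frac12$.
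\end{theorem}

The \emph{moments} of a strategy are the traces of words in the $p_i$. A real function $F$ of a strategy is \emph{computable} if an algorithm produces, for each $h\ge1$, a rational polynomial $F^{(h)}$ in the real and imaginary parts of the moments such that $|F-F^{(h)}|\le1/h$ on all strategies. A condition on strategies is \emph{listable} if it reads $F_1\ge0,F_2\ge0,\dots$, where the $F_l$ are computable uniformly in $n,k,l$. The next lemma is the usual compactness argument of \cite{FNT,GH,MIP}.

\begin{lemma}\label{listable}
Every listable condition satisfied by all matrix strategies is satisfied by some exotic strategy. In particular, exotic strategies exist.
\end{lemma}

\begin{proof}
Suppose not. Given $M$, consider arrays indexed by words, with entries in the closed unit disc. Impose normalization, traciality, the linear relations defining a strategy, positivity of the moment matrices, the equation $\val_M=1$, and all the inequalities $F_l^{(h)}\ge-1/h$. This is a list of non-strict rational polynomial inequalities, produced by an algorithm, on a compact space. By the GNS construction, its solutions are the moment arrays of the strategies of value $1$ that satisfy the condition.

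If $M$ halts, there is a solution. If $M$ does not halt, every strategy of value $1$ is exotic, so there is none. By compactness, some finite sublist then has no solution, and a sufficiently fine grid search certifies this. We could therefore enumerate the machines that do not halt, which is impossible.
\end{proof}

\subsection{Proof of Lemma~\ref{direct}}\label{app:direct}

When $xx^*+bb^*$ is invertible, define
\[
 L(x,b)=\sup_{s>0}\left\{\tau\log(xx^*+sbb^*)-s\right\}.
\]
The logarithmic term is increasing in $s$, with derivative at most $1/s$. We will often use the consequence:
\begin{equation}\label{cutoff}
 \text{restricting the supremum to $s_*\le s\le1$ lowers it by at most $s_*$.}
\end{equation}
We quote two facts. First, $\tau\log|x+c|^2=L(x,1)$ for every operator $x$ \cite{BL,Zhong}. Second, if bounded matrices $\vb X_N$ converge to $x$ in $*$-moments, then $\E\,\tau\log|\vb X_N+\vb G|^2\to\tau\log|x+c|^2$ \cite{Sniady}.

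\paragraph{Operators.} We claim that $\tau\log|x+bc|^2=L(x,b)$. If $b$ is invertible, factor it out. In general, let $c'$ be another free circular element. Then $x+bc+\sqrt\epsilon\,c'$ has the $*$-distribution of $x+b_\epsilon c$, where $b_\epsilon=(bb^*+\epsilon)^{1/2}$. Hence
\[
 L(x+bc,\sqrt\epsilon)=L(x,b_\epsilon).
\]
The left side lies between $\tau\log|x+bc|^2$ and $\tau\log(|x+bc|^2+\epsilon)$. The right side tends to $L(x,b)$ as $\epsilon\to0$, because $s\le C(xx^*+sbb^*)$ for $s\le1$ and some constant $C$. This proves the claim. Taking $x=z-a$ and $b=-\sigma a$ gives \eqref{potprod}.

\paragraph{Matrices.} We claim that, uniformly over pairs of $N\times N$ matrices with $\vb X\vb X^*+\vb B\vb B^*$ invertible,
\begin{equation}\label{gaussdet}
 \E\,\tau\log|\vb X+\vb B\vb G|^2=L(\vb X,\vb B)+o(1).
\end{equation}
By the two quoted facts, \eqref{cutoff} and compactness, this holds uniformly when $\vb B$ is invertible and $\|\vb B^{-1}\vb X\|$ is bounded by a fixed constant.

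Multiplying the pair on the left by an invertible matrix shifts both sides equally. Multiplying $\vb X$ and $\vb B$ on the right by separate unitaries changes neither side. We may thus assume that $\vb X=\diag(x_i)$ and $\vb B=\diag(b_i)$, with $x_i,b_i\ge0$ and $\max(x_i,b_i)=1$. The left side of \eqref{gaussdet} is nondecreasing in each $x_i$ and $b_i$, being a radial subharmonic function of that variable.

Fix a small $\epsilon>0$. Replace all $b_i<\epsilon$ by $\epsilon$ for an upper bound, and by $0$ for a lower bound. Either change moves $L$ by at most $\epsilon^2$. After the first change, the bounded case applies. After the second, the determinant reduces to the block of the $N'$ remaining indices, with noise $\sqrt{N'/N}$ times a Ginibre matrix of size $N'$. If $N'\ge\epsilon N$, the bounded case applies to that block and gives \eqref{gaussdet} after rescaling $s$. If $N'<\epsilon N$, then $L\le\epsilon\log2$. Setting the remaining $x_i$ to zero shows that the left side is at least $\frac{N'}N\log\frac{\epsilon^2N'}{CN}\ge-O(\epsilon\log(1/\epsilon))$. Letting $N\to\infty$ and then $\epsilon\to0$ proves \eqref{gaussdet}.

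\paragraph{Conclusion.} Let bounded matrices $\vb A_N$ converge to $a$ in $*$-moments. By \eqref{cutoff} and \eqref{gaussdet}, the logarithmic potentials of the mean eigenvalue distributions converge at every $z\neq0$ to \eqref{potprod}, respectively \eqref{potsum}. They are bounded in $L^2_{\mathrm{loc}}$, since $\E\|\vb G\|$ is bounded. They therefore converge in $L^1_{\mathrm{loc}}$, and the measures converge weakly to the Brown measure. Every bounded sequence of matrices has a subsequence converging in $*$-moments, so the lemma follows. \qed

\subsection{A lemma on a plane curve}

Let $t_1,\dots,t_d$ be distinct real numbers, $d\ge2$, and let $m_1,\dots,m_d>0$. Put $\ell_i(u,x)=u+t_i^2-2xt_i$. For real $x$, let $u(x)$ be the unique solution of $\sum_im_i/\ell_i=1$ with all $\ell_i>0$. With $g_i(x)=1/\ell_i(u(x),x)$, we have
\begin{equation}\label{curve}
 \sum_im_ig_i(x)=1.
\end{equation}

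\begin{lemma}\label{independence}
The functions $g_ig_j$, $i\le j$, are linearly independent on every nonempty open interval.
\end{lemma}

\begin{proof}
Let $b_i(x)=2xt_i-t_i^2$ and $v=(\sqrt{m_i})_i$. The polynomial
\[
 P(u,x)=\Bigl(1-\sum_i\frac{m_i}{\ell_i}\Bigr)\prod_i\ell_i=\det\left(u-\diag(b_i(x))-vv^T\right)
\]
has total degree $d$ and is monic of degree $d$ in $u$. For real $x$ its roots are real. Exactly one of them exceeds $\max_ib_i(x)$, namely the simple root $u(x)$. As $x\to+\infty$, the roots are $b_i(x)+m_i+o(1)$.

We first show that $P$ is irreducible over $\C$. An irreducible factor, normalized to be monic in $u$, has only real roots for real $x$, and its total degree equals its degree in $u$. Its homogenization is thus hyperbolic, so its largest root is a convex function of $x$ by G\aa rding's theorem \cite{Garding}. This root has an asymptote $b_i(x)+m_i$ at $+\infty$, and by convexity it lies above that asymptote everywhere. At $x=t_i$ we have $b_i(x)=\max_jb_j(x)$, so there the root equals $u(t_i)$. Every factor therefore vanishes somewhere on the graph of $u$. This graph is connected and consists of simple roots, so there is only one factor.

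Suppose now that a quadratic form $Q$ satisfies $Q(g_1,\dots,g_d)=0$ on an interval. The polynomial $F=Q(1/\ell_1,\dots,1/\ell_d)\prod_i\ell_i^2$ has degree at most $2d-2$ and vanishes on an arc of $\{P=0\}$. Hence $F=PR$ with $\deg R\le d-2$.

Any two of the lines $\ell_i=0$ meet. No three meet, since $u+t^2-2xt$ has at most two roots $t$. At the point $\ell_i=\ell_j=0$, the polynomial $F$ vanishes to order at least two. The polynomial $P$ vanishes there to order exactly one, as its linear part is a nonzero multiple of $m_i\ell_j+m_j\ell_i$. So $R$ vanishes at this point. It thus has $d-1$ zeros on each of the $d$ lines, vanishes on all of them, and is zero.

We conclude that $Q(1/\ell_1,\dots,1/\ell_d)=0$ identically. The double pole along $\ell_i=0$ shows that the diagonal coefficients of $Q$ vanish. Multiplying by $\ell_i\ell_j$ and evaluating at $\ell_i=\ell_j=0$ shows that the others vanish too.
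\end{proof}

\subsection{Proof of Result~\ref{rigidity}}

Suppose that the conclusion fails along a sequence $\epsilon\to0$. We will construct a strategy in an embeddable algebra with the given correlations. Discard the indices with $p_i=0$, so that all $m_i>0$. Define $u(x)$ and $g_i(x)$ as above; then $u(0)=u_0$.

\paragraph{Step 1: uniform analyticity.}
Let $(y,T)$ be any pair with $\Phi_{y,T}(0)\le-\frac23$. Taking $s=1$ in \eqref{defPhi} gives
\begin{equation}\label{tight}
 \tau\log(1+T+yy^*)\le\tfrac13 .
\end{equation}
Put $R=(1+T)^{-1/2}yy^*(1+T)^{-1/2}$, so that $\tau\log(1+R)\le\frac13$. At $z=0$, the derivative in $s$ of the expression in \eqref{defPhi} is $\tau[(s+R)^{-1}]-1$. By Jensen's inequality,
\[
 \tau\left[(\tfrac12+R)^{-1}\right]\ge2\tau\left[(1+R)^{-2}\right]\ge2e^{-2/3}>1 .
\]
The supremum is therefore attained at a critical point $s_0\in(\frac12,1]$.

Write $y=X+\ii Z$ with $X,Z$ Hermitian, $z=x+\ii\eta$ and $u=s+|z|^2$. Then
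\begin{equation}
\begin{aligned}
 \Psi(x,\eta)&:=\Phi_{y,T}(z)-|z|^2=\sup_{u>|z|^2}\{\tau\log W-u\},\\
 W&=u(1+T)+yy^*-2xX-2\eta Z-(x^2+\eta^2)T .
\end{aligned}
\end{equation}
Let $W_0$ be the value of $W$ at $(u,x,\eta)=(s_0,0,0)$. Since $W_0\ge\frac12(1+T)$ and $W_0\ge yy^*$, each of $1+T$, $T$, $X$, $Z$ has norm at most $2$ after multiplication on both sides by $W_0^{-1/2}$. For complex arguments with $|u-s_0|,|x|,|\eta|\le\frac1{30}$, we get
\begin{equation}\label{comparable}
 \bigl\|W_0^{-1/2}WW_0^{-1/2}-1\bigr\|\le\tfrac12 .
\end{equation}
On this set, $\tau\log(W_0^{-1/2}WW_0^{-1/2})-u$ is holomorphic and bounded by an absolute constant. At the center, its first $u$-derivative vanishes, and its second is at most $-1$ by the Cauchy--Schwarz inequality. The implicit function theorem gives an absolute constant $r>0$ such that the critical point $u$ is holomorphic for $|x|,|\eta|<2r$ and stays in this set. For real $x,\eta$ it is real and corresponds to $s>\frac14$, so it is the maximizer by concavity. Hence $\Psi$ extends holomorphically to this bidisc, with an absolute bound.

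We have $\Phi_{y_\epsilon,0}(0)\le-1+\|y_\epsilon\|^2<-\frac23$ for small $\epsilon$. By Vitali's theorem, for each small $\epsilon$ of our sequence we can choose a pair $(y,T)$ in an embeddable algebra with the following properties:
\begin{itemize}
\item[(a)] $\Phi_{y,T}(0)\le-\frac23$;
\item[(b)] its function $\Psi$ is within $\epsilon^5$ of that of $(y_\epsilon,0)$ for complex $|x|,|\eta|\le r$;
\item[(c)] $|\Phi_{y,T}-\Phi_{y_\epsilon,0}|\le\epsilon$ at the first $\lfloor1/\epsilon\rfloor$ points of a fixed dense sequence in $\{\Im z>1\}$.
\end{itemize}
From now on, $(y,T)$ denotes this pair. All limits are taken as $\epsilon\to0$, and we pass to subsequences freely.

\paragraph{Step 2: four vertical derivatives.}
Fix a real $x$ with $|x|<r$, and let $W_x$ be the value of $W$ at the maximizer for $(x,0)$. Put
\[
 D_x=W_x^{-1/2}(1+T)W_x^{-1/2},\qquad Z_x=\epsilon^{-1}W_x^{-1/2}ZW_x^{-1/2},\qquad T_x=\epsilon^{-2}W_x^{-1/2}TW_x^{-1/2}.
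\]
Then $\tau(D_x)=1$ and $0\le D_x\le4$. Put also $\gamma_x=\tau(D_xZ_x)/\tau(D_x^2)$ and $S_x=Z_x-\gamma_xD_x$, so that $\tau(D_xS_x)=0$. Set $\theta=\epsilon\eta$ and write the increment of $u$ as $2\theta\gamma_x+w$. For small $\eta$, the difference $\Psi(x,\eta)-\Psi(x,0)$ is the critical value in $w$ of
\[
 -2\theta\gamma_x-w+\tau\log\left(1+wD_x-2\theta S_x-\theta^2T_x\right).
\]
The critical point is $w=\theta^2\,\tau[D_x(T_x+4S_x^2)]/\tau(D_x^2)+O(\theta^3)$. Expanding the logarithm, we find that the coefficients of $\theta,\dots,\theta^4$ are
\begin{equation}\label{coefficients}
\begin{aligned}
 c_1(x)&=-2\tau(Z_x),\\
 c_2(x)&=-\tau(T_x)-2\tau(S_x^2),\\
 c_3(x)&=-2\tau(S_xT_x)-\tfrac83\tau(S_x^3),\\
 c_4(x)&=\frac{\tau[D_x(T_x+4S_x^2)]^2}{2\tau(D_x^2)}-\tfrac12\tau(T_x^2)-4\tau(S_x^2T_x)-4\tau(S_x^4).
\end{aligned}
\end{equation}

The same formulas hold for the pair $(y_\epsilon,0)$. For that pair, $W_x^{-1}$ converges in norm to $\Gamma_x=\sum_ig_i(x)e_i$, and $Z_x$ converges to $\Gamma_x^{1/2}K\Gamma_x^{1/2}$. Recall that $e_iKe_i=0$ and $\Gamma_0^{1/2}K\Gamma_0^{1/2}=S$. By (b) and Cauchy's estimates, the coefficients $c_l(x)$ of the two pairs differ by $O(\epsilon^{5-l})$. Consequently the coefficients of $(y,T)$ satisfy
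\begin{equation}\label{limits}
\begin{aligned}
 c_1(x)&\to0,&\qquad c_2(x)&\to-2\sum_{i,j}g_i(x)g_j(x)\,\tau(e_iKe_jK),\\
 c_3(0)&\to-\tfrac83\tau(S^3),& c_4(0)&\to\frac{8\,\tau(\Gamma_0S^2)^2}{\tau(\Gamma_0^2)}-4\tau(S^4).
\end{aligned}
\end{equation}

Take $x=0$. Since $c_2(0)$ is bounded, so are $\tau(T_0)$ and $\tau(S_0^2)$. This bounds the first term of $c_4(0)$. The other three terms are nonpositive, so each of them is bounded. Finally, $\gamma_0=\tau(Z_0)-\tau(S_0)$ is bounded. With $\|\cdot\|_p$ denoting the norm of $L^p(\tau)$, we obtain
\begin{equation}\label{bounds}
 \|S_0\|_4+\|Z_0\|_4+\|T_0\|_2=O(1).
\end{equation}

\paragraph{Step 3: the Hermitian part.}
Call a sequence of operators \emph{tight} if its singular value distributions are tight, and \emph{negligible} if they converge to the point mass at $0$. Sums and products of tight sequences are tight. The product of a tight sequence and a negligible one is negligible. A norm-bounded negligible sequence tends to zero in every $L^p$, $p<\infty$. Continuous functions of two tight Hermitian sequences with negligible difference again have negligible difference.

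By \eqref{tight} and \eqref{comparable}, the sequences $y$, $T$ and $W_x$ are tight. By \eqref{bounds}, the sequences $Z=\epsilon W_0^{1/2}Z_0W_0^{1/2}$ and $T=\epsilon^2W_0^{1/2}T_0W_0^{1/2}$ are negligible. We may assume that the law of $X$ converges to a probability measure $\nu$ on $\R$.

Let $V=1+T+yy^*$. For fixed $z$ and $s>0$, the operator $V^{-1/2}(|z-y|^2+s(1+T))V^{-1/2}$ is uniformly bounded above and below. It differs negligibly from $(|z-X|^2+s)(1+X^2)^{-1}$. Using \eqref{cutoff}, we obtain for $\Im z>1$
\[
 \Phi_{y,T}(z)-\tau\log V\ \to\ \sup_{s>0}\left\{\int\log\frac{|z-t|^2+s}{1+t^2}\,d\nu(t)-s\right\}=\int\log\frac{|z-t|^2}{1+t^2}\,d\nu(t).
\]
The last equality holds because $|z-t|>1$. In the same way, $\Phi_{y_\epsilon,0}(z)\to\sum_im_i\log|z-t_i|^2$. By (c), the two limiting functions differ by a constant on $\{\Im z>1\}$. Differentiating in $z$ identifies the Stieltjes transforms, so $\nu=\sum_im_i\delta_{t_i}$.

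Partition $\R$ into intervals, each containing one $t_i$ in its interior, and let $e_i'$ be the corresponding spectral projections of $X$. Then $\tau(e_i')\to m_i$, and $y-\sum_it_ie_i'$ is negligible. Since $\tau(D_x)=1$, every limit point $u$ of the maximizers satisfies $\sum_im_i/\ell_i(u,x)=1$ and $u\ge x^2+\frac14$. It therefore equals $u(x)$. Put $\Gamma_x'=\sum_ig_i(x)e_i'$. It follows that
\begin{equation}\label{negligible}
 D_x-\Gamma_x'\qquad\text{and}\qquad W_x^{-1/2}W_0^{1/2}-(\Gamma_x')^{1/2}(\Gamma_0')^{-1/2}
\end{equation}
are negligible. They are also bounded in norm, the second by \eqref{comparable}.

\paragraph{Step 4: the correlations.}
Define $K'=(\Gamma_0')^{-1/2}Z_0(\Gamma_0')^{-1/2}$ and $T'=(\Gamma_0')^{-1/2}T_0(\Gamma_0')^{-1/2}$. From \eqref{bounds}, \eqref{negligible} and H\"older's inequality,
\[
 \bigl\|Z_x-(\Gamma_x')^{1/2}K'(\Gamma_x')^{1/2}\bigr\|_2\to0,\qquad
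 \bigl\|T_x-(\Gamma_x')^{1/2}T'(\Gamma_x')^{1/2}\bigr\|_1\to0 .
\]
We may assume that the following limits exist:
\[
 \alpha_i=\lim\tau(e_i'K'),\qquad\beta_i=\lim\tau(e_i'T')\ge0,\qquad\kappa_{ij}=\kappa_{ji}=\lim\tau(e_i'K'e_j'K')\ge0 .
\]
The limit of $c_1$ gives $\sum_i\alpha_ig_i(x)=0$ for $|x|<r$. Multiply by \eqref{curve} and apply Lemma~\ref{independence}. The coefficient of $g_i^2$ is $\alpha_im_i$, so all $\alpha_i$ vanish. Hence $\gamma_x\to0$. The limit of $c_2$, with \eqref{curve} inserted in its linear term, now reads
\[
 \sum_{i,j}(\beta_im_j+2\kappa_{ij})\,g_ig_j=2\sum_{i,j}\tau(e_iKe_jK)\,g_ig_j .
\]
Apply Lemma~\ref{independence} again. The coefficient of $g_i^2$ gives $\beta_im_i+2\kappa_{ii}=0$. Both terms are nonnegative, so $\beta_i=0$. We then get $\kappa_{ij}=\tau(e_iKe_jK)$ for all $i,j$. At $x=0$, these conclusions become
\begin{equation}\label{second}
 \|T_0\|_1\to0,\qquad\tau(S_0)\to0=\tau(S),\qquad\tau(e_i'S_0e_j'S_0)\to\tau(e_iSe_jS).
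\end{equation}

\paragraph{Step 5: the projection.}
Summing \eqref{second} over $i,j$ gives $\tau(S_0^2)\to\tau(S^2)$. Together with \eqref{bounds} and \eqref{negligible}, it also gives $\tau(D_0S_0^2)\to\tau(\Gamma_0S^2)$ and $\tau(D_0T_0)\to0$, while $\tau(D_0^2)\to\tau(\Gamma_0^2)$. By interpolation, $\|T_0\|_{4/3}\to0$, so $\tau(S_0T_0)\to0$. The last two limits in \eqref{limits} therefore imply
\[
 \tau(S_0^3)\to\tau(S^3),\qquad\limsup\tau(S_0^4)\le\tau(S^4).
\]
The monic quartic $Q(t)=(t+1)^2(t-n+1)^2$ annihilates $S$. Thus $\limsup\tau(Q(S_0))\le0$. Since $n\ge2$, we have $Q(t)\ge\operatorname{dist}(t,\{-1,n-1\})^2$. There is consequently a spectral projection $\Pi$ of $S_0$ with $\|S_0-(n\Pi-1)\|_2\to0$.

\paragraph{Step 6: the strategy.}
Take a limit in $*$-moments of the projections $e_i'$ and $\Pi$, and keep their names. They lie in an embeddable algebra. With $S'=n\Pi-1$, they satisfy
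\[
 \sum_ie_i'=1,\qquad\tau(e_i')=m_i,\qquad\tau(e_i'S'e_j'S')=\tau(e_iSe_jS).
\]
If $q(i)=q(j)$, then \eqref{encoding} gives $e_i'S'e_j'=0$, that is, $n\,e_i'\Pi e_j'=\delta_{ij}e_i'$. In particular $\tau(\Pi)=1/n$. Put $p_i'=n\Pi e_i'\Pi$. For each $q$, the $p_i'$ with $q(i)=q$ are mutually orthogonal projections below $\Pi$. Their traces $m_i$ add up to $1/n$, so their sum is $\Pi$. If $q(i)\ne q(j)$, then
\[
 n\,\tau(p_i'p_j')=n\,\tau(e_i'S'e_j'S')=\tau(p_ip_j).
\]
Set $p_i'=0$ for the discarded indices. In the corner defined by $\Pi$, with its normalized trace $n\tau$, the $p_i'$ form a strategy with the original correlations. The corner is embeddable, so the original strategy is not exotic. \qed

\subsection{Proof of the main result \ref{main}}\label{app:main}

Fix an exotic strategy and an $\epsilon$ small enough for Result~\ref{rigidity}. If $\rho_{y_\epsilon+c}$ were attainable, Lemma~\ref{direct} would give $\Phi_{y_\epsilon,0}=\Phi_{y,0}$ with $y$ in an embeddable algebra. This proves the statement for the sum. Taking the $t_i$ small, and then $\epsilon$ small, makes $\|y_\epsilon\|$ as small as desired.

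For the product, put $\lambda=\sigma\sqrt\delta$ and let $a=a_{\epsilon,\delta}$ be as in \eqref{defa}, with $\lambda\|y_\epsilon\|<1$. We show that $\rho_{a(1+\sigma c)}$ is unattainable for all sufficiently small $\delta$. Denote by $U_a(z)$ the right side of \eqref{potprod}. If the claim fails, then along a sequence $\delta\to0$ there are operators $b$ in embeddable algebras with $U_b=U_a$.

Let $P$ be the range projection of $b$. Taking $s=1$ for a lower bound, and using $s\le1$ for an upper bound, gives $U_b(z)=\tau\log(|z|^2+bb^*)+O(1)$. Hence $U_b(z)/\log|z|^2\to1-\tau(P)$ as $z\to0$. The same applies to $a$, so $\tau(P)=\delta$.

In the corner defined by $P$, with normalized trace $\tau_P$, define $y$ and $T\ge0$ by
\[
 PbP=1+\lambda y,\qquad T=b(1-P)b^* .
\]
For $z\ne0$, the $(1-P)$-block of $|z-b|^2+s\sigma^2bb^*$ is $|z|^2$. Its Schur complement is
\[
 |z-1-\lambda y|^2+s\sigma^2\left(|1+\lambda y|^2+T\right).
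\]
Writing $z=1+\lambda w$ and replacing $s$ by $\delta s$, we get
\begin{equation}\label{corner}
\begin{aligned}
 U_b(z)&=(1-\delta)\log|z|^2+\delta\log\lambda^2+\delta\,\Phi^\lambda_{y,T}(w),\\
 \Phi^\lambda_{y,T}(w)&:=\sup_{0<s\le1}\left\{\tau_P\log\left(|w-y|^2+s|1+\lambda y|^2+sT\right)-s\right\}.
\end{aligned}
\end{equation}
The same computation applies to $a$. Thus $\Phi^\lambda_{y,T}(w)=\Phi^\lambda_{y_\epsilon,0}(w)$ for $w\ne-1/\lambda$. Now observe that
\[
 \begin{pmatrix}y-w&\sqrt s\,(1+\lambda y)\end{pmatrix}
 =\begin{pmatrix}y-w&\sqrt s\end{pmatrix}
 \begin{pmatrix}1&\lambda\sqrt s\\0&1+\lambda w\end{pmatrix}.
\]
For $s\le1$, the scalar matrix is within $h=\lambda(1+|w|)$ of the identity. When $h<1$, the operator under the logarithm in \eqref{corner} therefore lies between $(1-h)^2$ and $(1+h)^2$ times $|w-y|^2+s(1+T)$. For fixed $w$, it follows that $\Phi^\lambda_{y,T}(w)-\Phi_{y,T}(w)\to0$ as $\lambda\to0$, uniformly over all pairs $(y,T)$. Along our sequence, $\Phi_{y,T}$ thus converges pointwise to $\Phi_{y_\epsilon,0}$. This contradicts Result~\ref{rigidity}. \qed

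\subsection{Proof of Result~\ref{nolist}}

Suppose that an algorithm lists moment inequalities satisfied by all attainable measures. Choose the $t_i$ by a fixed rule depending on $n$ and $k$. For $\epsilon\le1$ we have $\|y_\epsilon\|\le2n$. Consider the following condition on a strategy. For the sum, $\rho_{y_\epsilon+c}$ satisfies the list whenever $1/\epsilon$ is a positive integer. For the product, $\rho_{a_{\epsilon,\delta}(1+\sigma c)}$ satisfies the list whenever $1/\epsilon\ge1$ and $1/\delta\ge2$ are integers and $\sigma\sqrt\delta\le1/(4n)$.

We check that this condition is listable. By \eqref{corner}, the measure for the product consists of an atom of mass $1-\delta$ at the origin and $\delta$ times the image of $\frac1{4\pi}\Delta\Phi^\lambda_{y_\epsilon,0}$ under $w\mapsto1+\lambda w$. The measure for the sum is $\frac1{4\pi}\Delta\Phi_{y_\epsilon,0}$. These measures have explicitly bounded supports. Each moment is therefore given by an integral of the potential against an explicit compactly supported function.

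The number $u_0$ is a computable function of the $m_i$, because its defining equation has derivative bounded away from zero. By \eqref{cutoff}, we may restrict $s$ to $[s_*,1]$ at a cost of $s_*$. The operators under the logarithm then have explicit positive upper and lower bounds. The logarithm and the square roots in \eqref{defy} can be replaced by polynomials, the supremum by a maximum over a grid, and the integral by a finite sum, all with explicit errors. The resulting function of finitely many moments has an explicit modulus of continuity, so it can be effectively approximated by rational polynomials. The condition is thus listable.

Every matrix strategy satisfies the condition, by Lemma~\ref{direct}. By Lemma~\ref{listable}, so does some exotic strategy. Appendix~\ref{app:main} shows that, for this strategy, one of the measures in the condition is unattainable. That measure satisfies the entire list. \qed

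\subsection{Proof of Result~\ref{boundaries}}\label{app:boundaries}

Take a strategy, with $e_i$ and $S$ as in Section~\ref{sec:example}. Fix distinct rational points $\zeta_i$ of the unit circle and put
\[
 \lambda_i=\sqrt{1-\epsilon}\,\zeta_i,\qquad\omega_{ij}=\frac{\epsilon}{1-\overline{\lambda_i}\lambda_j},\qquad
 \Lambda=\sum_i\lambda_ie_i,\qquad\Gamma=\sum_{i,j}\omega_{ij}\,e_i(S+1)e_j .
\]
Here $\omega_{ii}=1$, and $|\omega_{ij}|$ is of exact order $\epsilon$ for $i\ne j$. So $\Gamma=1+O(\epsilon)$ is positive and invertible for small $\epsilon$. Since $\Gamma-\Lambda^*\Gamma\Lambda=\epsilon(S+1)\ge0$, the operator
\[
 a_\epsilon=\Gamma^{1/2}\Lambda\Gamma^{-1/2}
\]
is a contraction.

\begin{lemma}\label{overlaps}
If the strategy is exotic and $\epsilon$ is small enough, no contraction $b$ in an embeddable algebra has $f_b=f_{a_\epsilon}$ on $\{|z|>1\}$.
\end{lemma}

\begin{proof}
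Let $b$ be any contraction with $f_b=f_{a_\epsilon}$. By \eqref{deff}, the number $\tau(P(b)^*Q(b))$ is the same as for $a_\epsilon$ whenever the polynomials $P$ and $Q$ vanish at $0$. In particular $b\prod_i(b-\lambda_i)=0$. Add an index $0$ with $\lambda_0=0$. Let $E_i$ be the spectral idempotents of $b$, given by Lagrange interpolation, and let $r_i$ be their range projections. For nonzero indices, the Lagrange polynomials vanish at $0$. The overlaps $O_{ij}=\tau(E_i^*E_j)$, for $i,j\neq0$, are therefore the same for $b$ and $a_\epsilon$.

Let $D=(1-b^*b)^{1/2}$. Since $br_i=\lambda_ir_i$, we have $(Dr_i)^*(Dr_j)=(1-\overline{\lambda_i}\lambda_j)r_ir_j$. For $i\ne0$, the operator $v_i=Dr_i/\sqrt\epsilon$ is thus a partial isometry, and $p_i'=v_iv_i^*$ is a projection of trace $\tau(r_i)$. For $i,j\ne0$,
\begin{equation}\label{angles}
 r_ir_j=\omega_{ij}v_i^*v_j,\qquad\tau(r_ir_j)=|\omega_{ij}|^2\,\tau(p_i'p_j'),\qquad\|r_ir_0\|\le\sqrt\epsilon .
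\end{equation}
The row $(r_i)_i$ maps the direct sum of the eigenspaces onto the whole space, and its inverse is the column $(E_i)_i$. The block matrix $C=(r_ir_j)$ therefore has inverse $(E_iE_j^*)$, and
\[
 O_{ij}=\tau\left(C_{ij}(C^{-1})_{ji}\right).
\]
By \eqref{angles}, $C=1+O(\sqrt\epsilon)$, so $O_{ii}=\tau(r_i)+o(1)$. Comparing with $a_\epsilon$ gives $\tau(r_i)=m_i+o(1)$ for $i\ne0$. Since $\sum_i\tau(r_i)=\sum_i\tau(E_i)=1$, we also get $\tau(r_0)=o(1)$. For distinct nonzero $i,j$, the Neumann series gives $(C^{-1})_{ji}=-r_jr_i+r_jr_0r_i+O(\epsilon^{3/2})$.The middle term contributes $O(\epsilon^2)\tau(r_0)$ to $O_{ij}$. Hence
\begin{equation}\label{overlapexp}
 O_{ij}=-\tau(r_ir_j)+o(\epsilon^2).
\end{equation}
For $a_\epsilon$ itself, $r_i=\Gamma^{1/2}e_i\Gamma^{1/2}$, so that $\tau(r_ir_j)=|\omega_{ij}|^2\tau(p_ip_j)/n$. Comparing \eqref{overlapexp} for the two operators and using \eqref{angles}, we obtain for $b$
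\[
 \tau(p_i'p_j')=\frac{\tau(p_ip_j)}n+o(1)\qquad\text{for all }i,j\ne0 .
\]

Suppose that such operators $b$ exist in embeddable algebras along a sequence $\epsilon\to0$. Take a limit in $*$-moments of the projections $p_i'$. In the limit, those with the same $q(i)$ are mutually orthogonal. Their sums $P_q$ satisfy $\tau(P_qP_{q'})=1/n$ for all $q,q'$, so they are all equal. The corresponding corner contains a strategy with the original correlations, which is a contradiction.
\end{proof}

For (i), take $a=a_\epsilon$ as in Lemma~\ref{overlaps}. If no $\Omega$ and $\gamma$ existed, there would be matrix contractions with $f_{\vb A_N}\to f_a$ on a dense subset of $\{|z|>1\}$. A subsequential limit in $*$-moments would contradict the lemma. The statement about outer boundaries follows from the discussion in Section~\ref{sec:boundaries}.

For (ii), let $\mathcal K$ be the closure, in the product topology, of the set of arrays $(\tau(\vb A^j\vb A^{*l}))_{j,l\ge1}$ of matrix contractions. Its elements are the arrays of contractions in embeddable algebras. It is compact, and it is convex because we can take direct sums. By separation and rational approximation, it is exactly the set of Hermitian arrays satisfying all valid inequalities \eqref{hereditary}. A decision algorithm would allow us to list these inequalities.

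Consider the condition that the array of $a_\epsilon$ satisfies them all, whenever $1/\epsilon$ is an integer above an explicit threshold ensuring $\|\Gamma-1\|\le\frac12$. This condition would be listable, by polynomial approximation of $\Gamma^{\pm1/2}$. It holds for every matrix strategy, and it fails for every exotic strategy by Lemma~\ref{overlaps}. This contradicts Lemma~\ref{listable}. \qed

\end{document}
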